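# The Price of Kernel Overlap in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classical guarantees for kernel averagers require each kernel to have a representative state at which the other kernels vanish, or nearly so. We determine what it costs when the other kernels keep a total weight $\kappa\le 1/40$ there. Let $H$ be the effective horizon and $A$ the action set. Let the uncertainty sets be $\chi^2$ balls of radius $\beta\le1$, or 1-norm or Kullback–Leibler balls with a fixed cap on the likelihood ratio. If the kernels approximate the optimal robust value within $\epsilon$, then $\exp(O(\kappa H(\beta+\log|A|)))$ simulator queries, times a polynomial, recover it within $O(\epsilon H)$ plus any chosen tolerance. For policy evaluation, convex programming suffices.

We prove that the exponent is optimal up to a constant factor in two cases, even with $\epsilon=0$ and polynomially many kernels. The first is planning with at least $\max\{2,\kappa H\}$ actions. The second is robust policy evaluation on continuous state spaces with $\beta$ below a constant.

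## 1. Introduction

We study Markov decision processes (MDPs) whose value function is approximated by a kernel averager, that is, by $\Phi w$ for a stochastic matrix $\Phi$ with $m$ columns (Gordon, 1995; Ormoneit & Sen, 2002). Write $H=1/(1-\gamma)$ for discount factor $\gamma$, and let $\epsilon$ be the error with which $\Phi$ can represent the optimal value. If every kernel $j$ has a representative state $i_j$ with $\Phi_{i_j,j}=1$, then value iteration on these $m$ states has value error $O(\epsilon H)$ and policy loss $O(\epsilon H^2)$. Gaussian and nearest-neighbor kernels generally violate this condition, because they overlap.

Lim & Autef (2019) use a robust MDP to handle arbitrary averagers. Their loss bound is $(2\epsilon+L_0)H$, where $L_0$ is the largest difference between the weights of two overlapping kernels. This bound need not vanish when $\epsilon=0$, and it requires a minimization over all states of a kernel. Their practical algorithm instead places a 1-norm ball of radius $\beta$ at each representative state, and it is not covered by the bound.

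Can a method whose cost is independent of the number of states recover a robust value function that overlapping kernels represent well? We show that the answer depends on the product of the overlap, the horizon, and the amount by which the agent and nature can redirect one transition. Suppose $\Phi_{i_j,j}\ge1-\kappa$ with $\kappa\le1/40$. Fix a divergence satisfying Assumption 1 below and a radius $\beta\le1$.

- **Upper bound.** Up to polynomial factors, $\exp(O(\kappa H(\beta+\log|A|)))$ queries give value error $O((\epsilon+\eta)H)$ for any tolerance $\eta$ (Theorem 1). With one action, the computation is a short sequence of convex programs (Theorem 2).
- **Planning.** If $|A|\ge\max\{2,\kappa H\}$ and $\kappa H$ exceeds a constant, then $|A|^{\Omega(\kappa H)}$ queries are needed to avoid a loss of $H/22$ (Theorem 3). This holds with $\epsilon=0$, deterministic dynamics and $O(|A|(\kappa H)^2)$ kernels.
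- **Robust evaluation.** If $\beta$ is below a constant and $\kappa\beta H$ exceeds a constant, then $\exp(\Omega(\kappa\beta H))$ queries are needed with a single action (Theorem 4). This holds with $\epsilon=0$, known transitions on a continuous state space, and $O((\kappa\beta H)^2)$ kernels.

For example, with about $H$ actions, polynomially many queries suffice in the worst case exactly when $\kappa=O(1/H)$. For robust evaluation with a small radius, the threshold is $\kappa=O(\log H/(\beta H))$. Beyond these thresholds, no query-efficient method has a guarantee that vanishes with $\epsilon$. Some additional term, such as $L_0$, is then unavoidable.

### 1.1. Related works

The analysis of Lim & Autef (2019) builds on that of Petrik & Subramanian (2014) for state aggregation. Tsitsiklis & Van Roy (1996) allow extrapolation from representative states by a factor below $1/\gamma$, which corresponds to $\kappa=O(1/H)$. Zanette et al. (2019) need a similar condition to prevent exponential error growth in value iteration. Shariff & Szepesvári (2020) plan efficiently when all features lie in the convex hull of those of a few states. These are sufficient conditions for particular algorithms. Theorem 3 shows that the scale $1/H$ is a limit for all algorithms. Our upper bound borrows two known ideas: constraint sampling (de Farias & Van Roy, 2004), and the use of several steps to offset an expansive approximator (Winnicki et al., 2021).

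For robust MDPs with linear features, Tamar et al. (2014) assume that all admissible transitions are dominated by the sampling transitions up to a factor below $1/\gamma$. Zhou et al. (2023) use specially designed uncertainty sets. Mandal et al. (2025) treat $\chi^2$ balls, with error terms that include the lack of closure under robust backups. Li et al. (2026) give sample bounds for robust evaluation on continuous state spaces. Here only one value function has to be approximated.

Exponential lower bounds for unrestricted linear features are known with exponentially many actions (Weisz et al., 2021a), for undiscounted shortest paths (Weisz et al., 2021b), and for a fixed horizon with polynomially many actions (Weisz et al., 2022). The last paper notes that its construction does not immediately apply with discounting. From these works we take the idea of a value that is a low-degree polynomial in a secret, which is revealed only at rare states. Our constructions must also keep every feature vector within a factor $1+O(\kappa)$ of the representative ones, against the growth caused by discounting.

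## 2. Problem setup

Let $M=(S,A,p,r,\gamma)$ be an MDP with a standard Borel state space, finitely many actions, $|r|\le1$ and $\gamma\in[1/2,1)$. A *query* at $(i,a)$ returns a next state drawn from $p(i,a)$ and a reward sample in $[-1,1]$ with mean $r(i,a)$. Evaluating a fixed deterministic policy is the case $|A|=1$.

At every step, nature may reweight $p(i,a)$ by any *admissible* density $Z$, meaning that
$$Z\ge0,\qquad \mathbb EZ=1,\qquad \mathbb Ef(Z)\le\beta ,$$
where $\beta\in[0,1]$.

**Assumption 1.** The function $f:[0,\infty)\to[0,\infty]$ is convex and $f(1)=0$. For some $K\ge1$,
$$(t-1)^2\le Kf(t)\ \ (t\ge0),\qquad f(2)\le K,\qquad f(0)\le f(t)+Kt\log(e/t)\ \ (0<t\le1).$$

By convexity, $f(t)\le K|t-1|$ on $[0,2]$.

The $\chi^2$ ball satisfies the assumption with $K=2$. The 1-norm ball, $f(t)=|t-1|$, and the Kullback–Leibler ball, $f(t)=t\log t-t+1$, satisfy it with $K=2\Lambda$ if we set $f=\infty$ above a cap $\Lambda\ge2$. The cap stops nature from exploiting successors too rare to be sampled. It has no effect when all nonzero transition probabilities are at least $1/\Lambda$.

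For a bounded random variable $Y$, let $\rho(Y)=\sup_Z\mathbb E[ZY]$ over admissible $Z$. This functional is monotone and positively homogeneous, and it commutes with adding constants. Write $\rho_{i,a}(v)$ for $\rho(v(i'))$ with $i'\sim p(i,a)$. The optimal robust value $v^*$ is the unique bounded fixed point of the $\gamma$-contraction
$$(\mathcal Tv)(i)=\max_a\,\{r(i,a)-\gamma\rho_{i,a}(-v)\}$$
(Iyengar, 2005; Nilim & El Ghaoui, 2005). From the definition,
$$(\mathcal Tv-\mathcal Tv')(i)\le\gamma\max_a\rho_{i,a}(v-v').\tag{1}$$

**Lemma 1.** *Every admissible $Z$ has $\mathbb EZ^2\le1+K\beta$. If $Y,Y'\in[-B,B]$ have distribution functions $F,F'$, then*
$$|\rho(Y)-\rho(Y')|\le2B\sqrt{(1+K\beta)\|F-F'\|_\infty}.$$
*In particular, $\rho(Y)$ depends only on the law of $Y$.*

*Proof.* The first claim follows from $(t-1)^2\le Kf(t)$. By Jensen's inequality, $\mathbb E[Z\mid Y]$ is admissible whenever $Z$ is, so $\rho(Y)$ depends only on the law of $Y$. Under the quantile coupling,
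$$\mathbb E(Y-Y')^2\le2B\int|F-F'|\le4B^2\|F-F'\|_\infty.$$
Apply the Cauchy–Schwarz inequality to $\mathbb E[Z(Y-Y')]$. □

### 2.1. Kernel Averager

A kernel averager assigns to each state $i$ a known probability vector $(\Phi_{i,j})_{j=1}^m$. It has *overlap at most $\kappa$* if we are given states $i_1,\dots,i_m$ with
$$\Phi_{i_j,j}\ge1-\kappa\quad\text{for all }j.$$
Throughout, $\kappa\le1/40$. We are also given $\epsilon\in[0,1]$ such that $\|v^*-\Phi w^\circ\|_\infty\le\epsilon$ for some unknown $w^\circ$. Since $\|\Phi w\|_\infty\ge(1-2\kappa)\|w\|_\infty$, the vector $w^\circ$ lies in $W=[-2H,2H]^m$.

The usual iteration $w(j)\leftarrow(\mathcal T\Phi w)(i_j)$ converges for any overlap, but its limit is biased. Take two absorbing states with rewards $\pm1$ and rows $(1-\kappa,\kappa)$ and $(\kappa,1-\kappa)$. Then $\epsilon=0$ and $v^*=\pm H$, yet the limit is $w=\pm H/(1+2\gamma\kappa H)$.

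## 3. Robust Solution

We remove this bias by enforcing the robust Bellman equation along short trajectories from the representative states. Fix $\eta,\delta\in(0,1)$ and put
$$T=\max\{1,\lceil20\kappa H\rceil\},\qquad\Gamma=|A|(1+K\beta),\qquad N=\Big\lceil4\Gamma^T\Big(m\log\frac{3H}\eta+\log\frac{4m}\delta\Big)\Big\rceil .$$

From each $i_j$, draw $N$ nominal trajectories with uniformly random actions. Each has $T$ states, counting $i_j$. Let $D$ be the list of all these states.

For each $i\in D$ and $a\in A$, make
$$N'=\lceil CK^2H^4\eta^{-4}(m+\log(2|D||A|/\delta))\rceil$$
fresh queries, where $C$ is a large absolute constant. Let $\hat{\mathcal T}$ be the robust Bellman operator on $D$ built from the resulting empirical rewards and transitions.

For $s\in\{+1,-1\}$, define
$$W_s=\{w\in W:\ s\,(\Phi w-\hat{\mathcal T}\Phi w)(i)\le2\epsilon+\eta\ \text{ for all }i\in D\}.$$
Call a state $i$ *bad* for $(w,s)$ if $s(\Phi w-\mathcal T\Phi w)(i)>\tau:=2\epsilon+6\eta$.

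**Lemma 2.** *With probability at least $1-\delta$, both of the following hold.*

1. *$w^\circ\in W_{+1}\cap W_{-1}$.*
2. *For all $s$, all $w\in W_s$ and all $j$, a new trajectory from $i_j$ contains a bad state with probability at most $1/(4\Gamma^T)$.*

*Proof.* The sets $\{i':(\Phi w)(i')\le c\}$ form a class of VC dimension at most $m+1$. With probability $1-\delta'$, their empirical frequencies in $N'$ samples are therefore uniformly accurate to $O(\sqrt{(m+\log(1/\delta'))/N'})$. Combine this with Lemma 1 for $B=2H$, Hoeffding's inequality for the rewards, and a union bound over $D\times A$. With probability at least $1-\delta/2$,
$$|\hat{\mathcal T}\Phi w-\mathcal T\Phi w|\le\eta\quad\text{on }D,\text{ for all }w\in W.$$
Since $\|\Phi w^\circ-\mathcal T\Phi w^\circ\|_\infty\le2\epsilon$, the first claim follows.

Take a max-norm $\eta$-net of $W$ with at most $(3H/\eta)^m$ points. For a net point $\bar w$, let $E(\bar w,s)$ be the set of trajectories on which $s(\Phi\bar w-\mathcal T\Phi\bar w)$ somewhere exceeds $2\epsilon+4\eta$. By the choice of $N$, the following holds with probability at least $1-\delta/2$: whenever such a set has probability above $1/(4\Gamma^T)$ from $i_j$, it contains a trajectory sampled from $i_j$.

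Let $w\in W_s$, and let $\bar w$ be its nearest net point. The Bellman residual is 2-Lipschitz in $w$. Hence no sampled trajectory lies in $E(\bar w,s)$, while every trajectory containing a bad state does. □

One side of the Bellman equation is enough to control one side of the error.

**Lemma 3.** *On the event of Lemma 2, every $w\in W_s$ satisfies*
$$\max_j\ s\,(w-w^\circ)(j)\le\tfrac14\|w-w^\circ\|_\infty+H(20\epsilon+30\eta).$$

*Proof.* Let $g=s(\Phi w-v^*)$ and $G=\max\{0,\sup g\}$. Let $\pi_t(i)$ be the probability that a nominal trajectory from $i$ with uniform actions has a bad state among its first $t$ states. We claim that for $0\le t\le T$ and all $i$,
$$g(i)\le\tau t+G\Big[\gamma^t+(1-\gamma^T)\sqrt{\Gamma^t\pi_t(i)}\Big].\tag{2}$$

If $t=0$ or $i$ is bad, the bracket is at least 1 and (2) holds. Otherwise (1) gives $g(i)\le\tau+\gamma\max_a\rho_{i,a}(g)$. By Lemma 1 and Cauchy–Schwarz,
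$$\rho_{i,a}(\sqrt{\pi_{t-1}})\le\sqrt{(1+K\beta)\,\mathbb E_{p(i,a)}\pi_{t-1}}\le\sqrt{\Gamma\pi_t(i)}.$$
So (2) follows by induction. By Lemma 2, $g(i_j)\le\tau T+G(1+\gamma^T)/2$ for all $j$.

Let $\mu=\max_js(w-w^\circ)(j)$ and $\nu=\|w-w^\circ\|_\infty$. We may assume $\mu\ge0$, and then $G\le\mu+\epsilon$. At a maximizing $j$ we have $g(i_j)\ge(1-\kappa)\mu-\kappa\nu-\epsilon$. Therefore
$$\Big(\frac{1-\gamma^T}2-\kappa\Big)\mu\le\kappa\nu+\tau T+2\epsilon .$$
Since $20\kappa H\le T\le H$, we have $1-\gamma^T\ge T/(2H)$, and the factor on the left is at least $T/(5H)$. Thus $\mu\le\nu/4+5H(\tau+2\epsilon)$. □

**Theorem 1.** *In the setting of Section 2, the sampling above uses at most*
$$\mathrm{poly}\big(m,|A|,H,K,1/\eta,\log(1/\delta)\big)\cdot\big(|A|(1+K\beta)\big)^{20\kappa H}$$
*queries. With probability at least $1-\delta$, the set $W_{+1}\cap W_{-1}$ is nonempty, and each of its elements satisfies*
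$$\|\Phi w-v^*\|_\infty\le40H(\epsilon+\eta).$$

*Proof.* There are at most $mNT(1+|A|N')$ queries, and $T\le20\kappa H+1$. Lemma 2 shows that the set contains $w^\circ$. Lemma 3 for both signs gives $\|w-w^\circ\|_\infty\le\frac43H(20\epsilon+30\eta)$. Adding $\epsilon$ gives the claim. □

By the standard bound for greedy policies, the policy attaining the maximum in $\mathcal T\Phi w$ has robust loss at most $80H^2(\epsilon+\eta)$. The classical guarantee thus extends to overlapping kernels, with no smoothness term.

## 4. Algorithms

### 4.1. First Method

The first method applies Theorem 1 directly.

**Algorithm 1** Two-sided Bellman test

1. Collect $D$ and construct $\hat{\mathcal T}$ as in Section 3.
2. Output any $w\in W_{+1}\cap W_{-1}$.

Step 2 is a nonconvex problem, so for this method we claim only a bound on queries.

### 4.2. Second Method

With one action, $(\hat{\mathcal T}\Phi w)(i)$ is an infimum of affine functions of $w$. Hence $W_{+1}$ is convex. For the capped 1-norm ball, duality describes it by a linear program of polynomial size. Maximizing each coordinate separately supplies the missing side of the error bound.

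**Algorithm 2** Robust evaluation by shrinking boxes

1. Collect $D$ and construct $\hat{\mathcal T}$. Set $w^0=0$ and $d_0=2H$.
2. For $t=0,\dots,\lceil\log_2(1/\eta)\rceil-1$, set
$$w^{t+1}(j)=\max\{w(j):w\in W_{+1},\ \|w-w^t\|_\infty\le d_t\}\quad\text{for each }j,$$
$$d_{t+1}=d_t/2+H(20\epsilon+30\eta).$$
3. Output the last iterate.

**Theorem 2.** *In the setting of Section 2, let $|A|=1$. Algorithm 2 uses $\mathrm{poly}(m,H,K,1/\eta,\log(1/\delta))\cdot e^{20K\kappa\beta H}$ queries. It solves $m\lceil\log_2(1/\eta)\rceil$ convex programs, each of size polynomial in the number of queries. With probability at least $1-\delta$, its output satisfies $\|\Phi w-v^*\|_\infty\le62H(\epsilon+\eta)$.*

*Proof.* On the event of Lemma 2, we show by induction that $\|w^t-w^\circ\|_\infty\le d_t$. This holds at $t=0$. If it holds at $t$, then $w^\circ$ is feasible, so $w^{t+1}\ge w^\circ$. Every feasible $w$ is within $2d_t$ of $w^\circ$, so Lemma 3 gives $w^{t+1}\le w^\circ+d_{t+1}$. The last radius is at most $2H\eta+2H(20\epsilon+30\eta)$, and adding $\epsilon$ gives the claim. □

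## 5. Lower Bounds

In both constructions, the transitions and the averager are fixed and known. Only the rewards depend on a secret $\theta$. An algorithm may be randomized and may query any state adaptively, within a budget of $Q$ queries. We do not optimize constants.

Each kernel corresponds to a simple function $z(\theta)$, and its representative state has value $Xz$ for a large $X$. From that state, the process repeatedly peels off a small part of $Xz$, spreads it over many coordinates of $\theta$, and shrinks it. Peeling offsets the growth caused by discounting. The part being processed is always small relative to $X$, which keeps the overlap small.

### 5.1. Planning

**Theorem 3.** *Let $|A|\ge2$, and let $n$ be an integer with $1\le n\le\min\{|A|,\kappa H/88\}$. There is a family of MDPs with countably many states and deterministic transitions and rewards that has the following properties.*

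1. *One averager, with $m\le60n^2|A|$ and overlap at most $\kappa$, represents every $v^*$ exactly.*
2. *Suppose an algorithm returns, on each member and with probability at least $2/3$, an action at a given initial state whose optimal action value is less than $H/22$ below the best. Then $Q\ge|A|^{n/2}/6$.*

*The same bound holds for estimating $v^*$ with max-norm error below $H/22$.*

Nature cannot alter deterministic transitions, so the theorem holds for every $f$ and $\beta$.

*Proof.* Identify $A$ with a cyclic group. Let $V=\{1,\dots,6n+2\}$ and $\theta\in A^V$. A *term* is a function
$$z_{k,l,s}(\theta)=\mathbb I(\theta_k-\theta_l=s),\qquad k\ne l\in V,\ s\in A.$$
For any index $h\notin\{k,l\}$,
$$\max_{a\in A}\,(z_{k,h,a}+z_{h,l,s-a})=1+z_{k,l,s}.\tag{3}$$
Indeed, exactly one $a$ makes the first term true, and for that $a$ the second term equals $z_{k,l,s}$. This is the familiar self-correction of a linear function (Blum et al., 1993).

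**States.** A state records a term $z_0$, a weight $x\ge0$, a list of terms $z_1,z_2,\dots$ with weights $c_1,c_2,\dots\ge0$, and its position in a round. Its intended value is
$$u_\theta=xz_0+\sum_qc_qz_q .$$
Let $X=H/11$. The *root* of a term $z_0$ is at the start of a round, has $x=X$, and lists $n$ copies of $z_0$ with weight zero. We keep only the states reachable from roots.

A round starts with $n$ list entries and a rewriting that takes no time and preserves $u_\theta$. Subtract $d=\min\{x,n\}$ from $x$, and append $n$ copies of $z_0$ with weight $d/n$. Then split each entry into two copies of half the weight. The resulting $4n$ entries use at most $2n+2$ indices. Assign to each entry its own unused index, which we call *fresh*.

The round then takes $11n$ steps. After each step, $x$ and all list weights are divided by $\gamma$.

- *Spreading ($4n$ steps).* Process the $4n$ entries in turn. Suppose the current entry is $z_{k,l,s}$, with weight $c$ and fresh index $h$. Action $a$ replaces it by $z_{k,h,a}$ and $z_{h,l,s-a}$, each with weight $c$. The reward is $-c$.
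- *Deleting ($7n$ steps).* The action selects one of the first $n$ entries and deletes it. Surplus actions select the first entry. Whatever the action, the reward is $\min_{q\le n}c_qz_q(\theta)$.

The round ends with $n$ entries. The function $u_\theta$ satisfies the Bellman optimality equation at spreading states by (3), and at deleting states by the choice of reward.

**Bounds on the weights.** Suppose a round starts with $x\le X$ and list weights at most 1. After the rewriting, $x\le X-n$ and the list weights are at most $1/2$. During the round they grow by a factor of at most
$$\gamma^{-11n}\le\frac1{1-11n/H}=\frac X{X-n}\le2.$$
By induction, $x\le X$ and all list weights are at most 1 at every state. So $|r|\le1$, the total weight is at most $R=X+8n$, and $u_\theta$ is bounded. Hence $v^*=u_\theta$.

**Kernels.** Use one kernel for each term $z$, with $w^\circ(z)=Rz(\theta)$, and one null kernel with $w^\circ=0$. Let $\Phi_{i,z}$ be the total weight of $z$ at state $i$ divided by $R$. Put the remaining mass on the null kernel. Then $\Phi w^\circ=v^*$.

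The root of $z$ gives its own kernel the mass $X/R\ge1-88n/H\ge1-\kappa$. An absorbing state with zero reward represents the null kernel.

Finally, add an initial state with zero reward, at which action $s$ leads to the root of $z_{1,2,s}$. Give it a kernel of its own, with $w^\circ=\gamma X$. In total, $m=(6n+2)(6n+1)|A|+2\le60n^2|A|$.

**Queries.** Draw $\theta$ uniformly. At a fixed deleting state, every entry contains exactly one fresh index, and each fresh index occurs in at most two entries. The first $n$ entries therefore contain at least $n/2$ different fresh indices. Conditioning on the non-fresh coordinates of $\theta$ shows that these $n$ terms are all true with probability at most $|A|^{-n/2}$. Unless they are all true, the reward is zero.

Run the algorithm on the reference MDP in which all deleting rewards are zero. This run is independent of $\theta$. It coincides with the real run except with probability at most $Q|A|^{-n/2}$.

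At the initial state, action $\theta_1-\theta_2$ has value $\gamma X\ge H/22$, and all other actions have value zero. Success therefore identifies $\theta_1-\theta_2$. So does an estimate of the root values with error below $X/2=H/22$. Hence $2/3\le1/|A|+Q|A|^{-n/2}$, which gives the bound. □

### 5.2. Robust policy evaluation

With one action, nature must do the spreading and shrinking, and it can change each transition only slightly. We first construct a family of random variables whose worst-case mean is almost independent of a parameter.

Fix $\alpha\in[0,1]$. Let $Y_\varphi=4/5$ with probability $1-\alpha$, which we call the *idle* outcome. Otherwise let $Y_\varphi=\cos(\vartheta-\varphi)$, where $\vartheta$ is uniform on $[-\pi/2,\pi/2]$.

**Lemma 4.** *Let Assumption 1 hold, let $0<\beta\le1/(4K)$ and $n\ge1$, and put $\rho_0=\frac45+\frac\beta{88Kn}$. There is an $\alpha$ such that*
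$$|\rho(Y_\varphi)-\rho_0|\le e^{-n}\quad\text{for all }|\varphi|\le\pi/4.$$

*Proof.* Let $Y^+=\max\{Y_\varphi,1/\sqrt2\}$. For $|\varphi|\le\pi/4$, its law does not depend on $\varphi$, and the *low* event $\{Y_\varphi\le1/\sqrt2\}$ has probability $\alpha/2$.

Take $\alpha\le\beta/(4K)$. Let $Z_0$ be the density that moves all the mass of $\{Y_\varphi<4/5\}$ to the idle outcome. Then $\mathbb Ef(Z_0)\le2K\alpha\le\beta/2$, and
$$\mathbb E[Z_0Y^+]=\tfrac45+\alpha\,\mathbb E(\cos\vartheta-\tfrac45)_+\ge\tfrac45+\tfrac\alpha{20}.$$
By Lemma 1, $\rho(Y^+)$ is continuous in $\alpha$, and it equals $4/5$ at $\alpha=0$. We can therefore choose $\alpha\in(0,\beta/(4K)]$ with $\rho(Y^+)=\rho_0$. Monotonicity gives $\rho(Y_\varphi)\le\rho_0$.

For the other direction, let $Z$ be an admissible function of $Y^+$. Put $U=\mathbb E[ZY^+]\le\rho_0$, and let $d$ be the mass that $Z$ gives to the low event. It suffices to show $\rho(Y_\varphi)\ge U-e^{-n}$. If $d\le e^{-n}/2$, this follows from $\mathbb E[ZY_\varphi]\ge U-2d$.

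Otherwise, obtain $Z'$ from $Z$ by moving the mass $d$ to the idle outcome. We bound the increase in divergence on the two affected events.

- On the low event, $Z=2d/\alpha\ge e^{-n}$. By Assumption 1, setting it to zero costs at most $K(n+1)d$.
- On the idle outcome, the density stays below $3/2$, where the slope of $f$ is at most $2K$. This costs at most $2Kd$.

Since $4/5-1/\sqrt2>1/11$, we obtain
$$\mathbb Ef(Z')\le\beta+4Knd,\qquad\mathbb E[Z'Y_\varphi]\ge U+d/11.$$
Let $s=8Knd/\beta$ and $Z''=(Z'+sZ_0)/(1+s)$. By convexity, $Z''$ is admissible. As $\mathbb E[Z_0Y_\varphi]\ge4/5$,
$$(1+s)\big(\mathbb E[Z''Y_\varphi]-U\big)\ge\frac d{11}-s\Big(\rho_0-\frac45\Big)=0.\qquad\square$$

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold, let $0<\beta\le1/(4K)$, and let $n$ be an integer with $32\le n\le c\kappa\beta H/K$. There is a family of one-action robust MDPs on a continuous state space, with common transitions, such that:*

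1. *One averager, with $m\le2n^2$ and overlap at most $\kappa$, represents every robust value function exactly.*
2. *If an algorithm estimates the robust value of a given representative state within $1/\kappa$, on each member and with probability at least $2/3$, then $Q\ge e^{cn}/18$.*

*Proof.* Let $\theta\in\{\pm1\}^{n+2}$, and let $X\ge1$ be chosen later. There is a root for each pair $k<l$ and each sign. For a given root, write $z_0=\theta_k\theta_l$, and let $z_1,\dots,z_n$ be the products of $\theta_k$ with the remaining $n$ coordinates. For uniform $\theta$, these are independent uniform signs.

A state is a root together with a finite sequence of outcomes of the moves below. It determines numbers $\sigma,o,x,y,\ell_0,\dots,\ell_n$, none of which depends on $\theta$. Its intended worst-case cost is
$$u_\theta=\sigma\,(o+xz_0+L^2),\qquad L=y+\sum_{q=0}^n\ell_qz_q.$$
At a root, $\sigma=1$, $x=\pm X$ and $o=L=0$. We call $\theta$ *typical* at a state if $|\sum_{q\ge1}\ell_qz_q|\le1/16$.

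Each move sets $\sigma'=\sigma/\gamma$ and draws $(o',x',L')$. We will show that $|\ell_0|\le1/16$ at all states and that, for typical $\theta$,
$$\big|\rho(o'+x'z_0+L'^2)-(xz_0+L^2)\big|\le e^{-n}/2.\tag{4}$$
Only the first of the three moves changes $x$.

**Peeling.** Let $\omega$ be the supremum of the mass that nature can give to an event of probability $1/2$. By Lemma 1,
$$\tfrac12\le\omega\le\tfrac12+\tfrac12\sqrt{K\beta}\le\tfrac34.$$
Let $s$ be the sign of $x$, with $s=1$ at zero, and set $x'=x-s(1-\omega)/8$. With probability $1/2$ each, take
$$(L',o')=\Big(\frac L{\sqrt\omega},\ 1-\omega\Big)\quad\text{or}\quad(L',o')=\Big(1+\frac{sz_0}{16},\ -\omega-\frac{257}{256}\Big).$$
The two values of $o'+L'^2$ are $L^2/\omega+1-\omega>0$ and $sz_0/8-\omega<0$. Nature weights them by $\omega$ and $1-\omega$, which gives $L^2+(1-\omega)sz_0/8$. So (4) holds with no error.

**Spreading.** Put $\lambda=4/n\le1/8$. Let $J=\pm1$ with probability $\beta/(2K)$ each, and let $J=0$ otherwise. The density $1+J$ is admissible, so $g=\rho(J-|J|/2)$ lies in $[\beta/(2K),1/2]$. Put $h=g+1/2\le1$.

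A spreading phase first replaces $L$ by $-L$ if $y<0$. While $y>1/4$, it makes the move
$$L'=L+\Delta,\qquad\Delta=\lambda(Jz_q-|J|/2-g),\qquad o'=-\Delta^2-2h\lambda\Delta .$$
Here $q$ is one plus the number of earlier moves with $J\ne0$ in this phase. The offset $o'$ does not depend on $\theta$: this is clear for $J=0$, and $o'=\lambda^2(h^2-1)$ for $J\ne0$. We have
$$o'+L'^2=L^2+2(L-h\lambda)\Delta.$$
For every $\theta$, the variable $Jz_q-|J|/2$ has the same law as $J-|J|/2$, so $\rho(\Delta)=0$. For typical $\theta$, we have $L\ge1/8\ge h\lambda$. Again (4) holds with no error.

Each move lowers $y$ by at least $\lambda\beta/(2K)$, and by at least $\lambda/2$ if $J\ne0$. It lowers $y$ by at most $\lambda$, so $y$ stays positive. A phase that starts with $|y|\le2$ therefore has at most $Kn/\beta$ moves, fewer than $n$ of them with $J\ne0$. It changes each of $\ell_1,\dots,\ell_n$ by at most $\lambda$, apart from the initial sign flip, and it ends with $|y|\le1/4$.

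**Shrinking.** Draw an outcome as in Lemma 4, and put $\varphi=2\arctan L$. We choose $(o',L')$ so that
$$o'+L'^2=L^2+\tfrac14(1+L^2)(Y_\varphi-\rho_0).\tag{5}$$
This is possible because
$$(1+L^2)\cos(\vartheta-\varphi)=(1-L^2)\cos\vartheta+2L\sin\vartheta.$$
The right side of (5) is thus $(1-\xi)L^2+bL$ plus a constant, with the following coefficients.

- For the idle outcome, $\xi=\beta/(352Kn)$ and $b=0$.
- For the other outcomes, $\xi=(\cos\vartheta+\rho_0)/4\in[1/5,1/2]$ and $b=(\sin\vartheta)/2$.

Set $L'=\sqrt{1-\xi}\,L+b/(2\sqrt{1-\xi})$, and let $o'$ be the remaining constant.

A shrinking phase starts with $|y|\le1/4$. It stops after the first non-idle outcome, or after $\lceil88Kn/\beta\rceil$ idle ones. Before each move, $|y|\le1/4$ still holds. For typical $\theta$, this gives $|L|\le3/8<\tan(\pi/8)$ and hence $|\varphi|\le\pi/4$. So Lemma 4 and (5) imply (4).

Since $e^{-1/4}<4/5$, the phase multiplies every $\ell_q$ by a factor of at most $\sqrt{4/5}<0.9$. It ends with $|y|\le1$.

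**Rounds.** A round is one peeling move followed by 14 cycles, each consisting of a spreading phase and a shrinking phase. At the end of the round, we replace $(\sigma,o,x,L)$ by $(1,\sigma o,\sigma x,\sqrt\sigma L)$, which preserves $u_\theta$. Put $T_0=1300Kn/\beta$ and suppose that
$$T_0\le H/(32X).\tag{6}$$

We claim that after every peeling move,
$$|x|\le X-\tfrac1{32},\qquad|y|\le2,\qquad|\ell_0|\le\tfrac1{16},\qquad\max_{q\ge1}|\ell_q|\le36\lambda.\tag{7}$$
Peeling replaces $|x|$ by at most $\max\{|x|-1/32,\,1/16\}$, so (7) holds in the first round.

Assume (7) in some round. Every spreading phase of that round starts with $|y|\le2$, so the round has at most $T_0$ moves. By (6),
$$\sigma\le\gamma^{-T_0}\le\Big(1-\frac1{32X}\Big)^{-1}\le2.$$
It follows that $\sigma|x|\le X$ throughout the round.

A cycle turns a bound $t$ on $\max_{q\ge1}|\ell_q|$ into $0.9(t+\lambda)$. This maximum therefore never exceeds $37\lambda$, and $|\ell_0|$ does not increase during the cycles. Since $0.9^{14}<1/4$, the cycles end with
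$$|y|\le1,\qquad|\ell_0|\le\tfrac1{64},\qquad\max_{q\ge1}|\ell_q|\le18\lambda.$$
Absorbing $\sigma$ and peeling again either multiplies $L$ by $\sqrt{\sigma/\omega}\le2$ or resets it to $1\pm z_0/16$. This proves (7) for the next round.

Consequently, at every state,
$$\sigma|x|\le X,\qquad|\ell_0|\le\tfrac1{16},\qquad\max_{q\ge1}|\ell_q|\le148/n.$$
There is also an absolute constant $C_1$, independent of $X$, such that
$$\sigma\Big(|o|+\big(|y|+\textstyle\sum_q|\ell_q|\big)^2\Big)\le C_1 .$$
Put $C_0=2C_1+1$, $X=2C_0/\kappa$ and $R=X+C_1$. Then (6) holds if $c$ is small enough.

**Kernels.** Each $u_\theta$ is a linear combination of $1$ and the products $\theta_k\theta_l$, and its absolute coefficients sum to at most $R$. Use one kernel for each of the functions $\pm R$ and $\pm R\theta_k\theta_l$. Thus $m=(n+2)(n+1)+2\le2n^2$.

A coefficient $t$ puts mass $|t|/R$ on the kernel of matching sign. Split the remaining mass equally between the two constant kernels. This averager does not depend on $\theta$, and it represents $u_\theta$ exactly.

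Each root gives its own kernel the mass $X/R\ge1-\kappa$. Represent the constant kernels by two absorbing states with $u_\theta=\pm R$.

**Rewards.** Define
$$r_\theta(i)=-\frac{u_\theta(i)-\gamma\rho_i(u_\theta)}{C_0},$$
and let reward samples be $\pm1$ with this mean. The term $\sigma xz_0$ cancels in the numerator up to $\sigma|x-x'|\le1$, so $|r_\theta|\le1$. At the absorbing states, the same bound follows from $X\le H$, which is implied by (6). The bounded function $-u_\theta/C_0$ is a fixed point of $\mathcal T$, so it is the robust value.

**Queries.** Draw $\theta$ uniformly. Define a reference MDP with reward $-\sigma o/C_0$ at every non-absorbing state and the true rewards at the absorbing states. It does not depend on $\theta$.

By (4), the real and reference rewards differ by at most $e^{-n}$ wherever $\theta$ is typical. Since $\sum_{q\ge1}\ell_q^2\le148^2/n$, Hoeffding's inequality shows that $\theta$ is atypical at a fixed state with probability at most $2e^{-cn}$, if $c$ is small enough. We can therefore couple the real and reference runs so that they differ with probability at most $3Qe^{-cn}$.

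The positive root of the pair $(1,2)$ has robust value $-2\theta_1\theta_2/\kappa$. An estimate within $1/\kappa$ reveals $\theta_1\theta_2$, which is independent of the reference run. Hence $2/3\le1/2+3Qe^{-cn}$. □

For a fixed divergence, Theorem 3 matches the exponent of Theorem 1 when $|A|\ge\max\{2,\kappa H\}$. Theorem 4 matches it when $|A|=1$ and $\beta\le1/(4K)$. We do not determine the exponent for $2\le|A|\ll\kappa H$. Some restriction on the actions is necessary in Theorem 3: for $\beta=\epsilon=0$ and a fixed number of actions, TensorPlan uses polynomially many queries (Weisz et al., 2021b).
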